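# SHARP CONDITIONS ON THE WEIGHT FOR THE ANALYTICITY OF TWO TYPES OF INFEASIBLE WEIGHTED CENTRAL PATHS IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infeasible weighted central paths defined by the square roots, or by the Cholesky factors, of the primal and dual matrices. We assume that the program has a strictly complementary solution and that the perturbed program is strictly feasible. For weights close to a multiple of the identity, these paths are known to be analytic in $\sqrt\mu$ at $\mu=0$. We prove uniqueness and analyticity for every positive definite weight of condition number at most $3$ in the first case, and less than $3$ in the second. Both bounds are sharp for matrices of every order $n\ge3$. In the Cholesky case we determine exactly the weights for which the conclusion holds for all such programs. Finally, for a fixed program and almost every positive definite weight, the solutions for small $\mu$ form an odd number of curves, each analytic in $\sqrt\mu$ at $\mu=0$.

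## 1. Introduction

Let $S^n$ be the space of real symmetric matrices of order $n\ge2$. Given $C,A^1,\dots,A^m\in S^n$ and $b\in R^m$, consider the semidefinite program

$$\min\{C\bullet X:\ A^i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\}\tag{1}$$

and its dual

$$\max\Big\{b^Ty:\ \sum_i y_iA^i+S=C,\ S\succeq0\Big\}.\tag{2}$$

Fix $\Delta b\in R^m$, $\Delta C\in S^n$ and a weight $W\in S^n$. We study the solutions, for $\mu>0$, of

$$A^i\bullet X=b_i+\mu\Delta b_i\quad(i=1,\dots,m),\qquad X\succ0,\tag{3}$$

$$\sum_i y_iA^i+S=C+\mu\Delta C,\qquad S\succ0,\tag{4}$$

$$\Phi_j(X,S)=\sqrt\mu\,W,\tag{5}$$

where $j\in\{1,2\}$ and

$$\Phi_1(X,S)=\tfrac12\big(X^{1/2}S^{1/2}+S^{1/2}X^{1/2}\big),\qquad \Phi_2(X,S)=\tfrac12\big(U_S^TL_X+L_X^TU_S\big).$$

Here $X=L_XL_X^T$ and $S=U_SU_S^T$ are the lower and the upper Cholesky factorizations.

Monteiro and Zanjácomo [12] established the existence of these paths for weights near a multiple of the identity. Trnovská [14, Theorem 3.1] proved that, under strict complementarity, they are analytic in $\sqrt\mu$ at $\mu=0$ provided that

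$$\|W-\nu I\|_F<\frac{\nu}{3\sqrt2}\quad\text{for some }\nu>0.\tag{6}$$

(The factor $\nu$ on the right is absent from the displayed definition in [14], but is used in Lemma 3.5 there.) Every weight satisfying (6) has condition number $\kappa(W)<3/2$. The bound on the condition number given in [14] as sufficient for (6) is $\kappa(W)<(3\sqrt{2n}+1)/(3\sqrt{2n}-1)$, which tends to $1$ as $n$ grows.

Several related paths have been analyzed under strict complementarity. The central path is analytic in $\mu$ at $\mu=0$ [6], and so are the weighted paths of the map $(XS+SX)/2$ [9, 13]. Lu and Monteiro [8] obtained analyticity in $\sqrt\mu$ for the map $X^{1/2}SX^{1/2}$ and weights near a multiple of the identity. For the map $L_X^TSL_X$, Chua [2, 3] treated all positive diagonal weights, and Halická and Trnovská [7] treated a restricted class of nondiagonal ones. Without strict complementarity, analyticity in some power $\mu^{1/k}$ is known for the central path [1] and for weighted paths of $(XS+SX)/2$ [10].

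The purpose of this paper is to find out how far (6) can be relaxed. Under assumptions (A1)–(A3) below, we obtain three results.

- The path is unique and analytic in $\sqrt\mu$ if $\kappa(W)\le3$ for $\Phi_1$, and if $\kappa(W)<3$ for $\Phi_2$. Neither bound can be improved for any $n\ge3$.
- For $\Phi_2$, this conclusion holds for all programs if and only if an explicit quadratic form built from $W$ is positive definite. Since the paths of $\Phi_2$ are those of $L_X^TSL_X$ with another weight (see (8)), this settles the same question for the latter map.
- For a fixed program, solutions exist for every $W\succ0$. For almost every $W\succ0$, all solution curves are analytic in $\sqrt\mu$ at $\mu=0$.

The general scheme, a block normalization followed by the implicit function theorem, comes from [6, 8, 13, 14]. The use of proper maps for existence comes from [11, 12]. The new ingredients are the dimension-free inequality of Proposition 3.1 and the constructions of Section 3.4.

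### 1.1. Notation

We write $A\bullet B=\operatorname{tr}(A^TB)$, $\|A\|=\|A\|_F$, $\operatorname{sym}A=(A+A^T)/2$ and $d=n(n+1)/2$. The cone of positive definite matrices is $S^n_{++}$, and $L^n$ is the space of lower triangular matrices. The eigenvalues of $W$ are $\lambda_1\le\dots\le\lambda_n$, and $\kappa(W)=\lambda_n/\lambda_1$ for $W\succ0$.

The weights will range over the open convex sets

$$\mathcal D_1=S^n_{++},\qquad \mathcal D_2=\{W\in S^n:\ w_{ii}>0\text{ for all }i\}\supset S^n_{++}.$$

For $W\in\mathcal D_2$, let $T_W$ be the unique matrix in $L^n$ with $\operatorname{sym}T_W=W$, and put

$$M_W=T_W^TT_W,\qquad q_W(G)=\operatorname{tr}\big(M_WG(G+G^T)\big)\quad(G\in L^n).\tag{7}$$

The matrix $U_S^TL_X$ is lower triangular. Hence

$$\Phi_2(X,S)=W\iff U_S^TL_X=T_W\iff L_X^TSL_X=M_W.\tag{8}$$

A curve $p(\mu)$ is *analytic in $\sqrt\mu$ at $\mu=0$* if $\rho\mapsto p(\rho^2)$, $\rho>0$, extends analytically to a neighborhood of $\rho=0$.

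## 2. Preliminaries

### 2.1. Assumptions

**Assumption (A1).** The matrices $A^1,\dots,A^m$ are linearly independent.

**Assumption (A2).** For some $\mu_0>0$, a triple $(X^0,y^0,S^0)$ satisfies (3) and (4) with $\mu=\mu_0$.

**Assumption (A3).** The pair (1), (2) has a feasible triple $(X^*,y^*,S^*)$ with $X^*S^*=0$ and $X^*+S^*\succ0$.

The assumptions of [14] imply these. We put $\rho_0=\sqrt{\mu_0}$.

We first choose suitable coordinates. For nonsingular $\Gamma$, replace $X$ by $\Gamma X\Gamma^T$, and apply the congruence $\Gamma^{-T}(\cdot)\Gamma^{-1}$ to $S$, $C$, $\Delta C$ and the $A^i$. This preserves (3), (4) and (A1)–(A3). We may thereby assume that

$$\operatorname{range}X^*=\operatorname{span}\{e_i:i\in B\},\qquad \operatorname{range}S^*=\operatorname{span}\{e_i:i\in N\}$$

for a partition $\{1,\dots,n\}=B\cup N$, in which one of the sets may be empty. The choice of $\Gamma$ depends on $j$.

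For $j=1$ we take $\Gamma$ orthogonal and $B=\{1,\dots,|B|\}$. The weight becomes $\Gamma W\Gamma^T$, which has the same eigenvalues.

For $j=2$ we use a triangular congruence, as in [2, 3]. Take an echelon basis $v_i$ $(i\in B)$ of the range of $X^*$, in which the first nonzero entry of $v_i$ is a $1$ in position $i$. Let $\Gamma^{-1}$ have columns $v_i$ $(i\in B)$ and $e_i$ $(i\notin B)$. Then $\Gamma$ is unit lower triangular, so $U_S^TL_X$ and the weight are unchanged. In this case $B$ need not be an initial segment.

For $H\in S^n$, we denote its $B\times B$, $B\times N$ and $N\times N$ submatrices by $H_B$, $H_V$ and $H_N$.

### 2.2. Block factors

Let $\pi$ be a partition of $\{1,\dots,n\}$ into consecutive blocks. Let $\mathcal L_\pi$ be the $d$-dimensional space of block lower triangular matrices with symmetric diagonal blocks. Let $\mathcal L_\pi^{++}$ be its subset on which these blocks are positive definite.

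**Lemma 2.1.** *The maps $L\mapsto LL^T$ and $U^T\mapsto UU^T$ are analytic diffeomorphisms of $\mathcal L_\pi^{++}$ onto $S^n_{++}$.*

*Proof.* The first map is bijective by block elimination: the diagonal blocks of $L$ are the square roots of the successive pivot blocks. Suppose that $\Delta L\,L^T+L\,\Delta L^T=0$ with $\Delta L\in\mathcal L_\pi$. Then $L^{-1}\Delta L$ is skew-symmetric. It is also block triangular, and each of its diagonal blocks is the product of a positive definite and a symmetric matrix. Its spectrum is therefore real, and so it is zero. Thus the derivative is invertible. For the second map, reverse the order of the indices. □

For $X,S\succ0$, write $X=LL^T$ and $S=UU^T$ with $L,U^T\in\mathcal L_\pi^{++}$, and define

$$T=U^TL,\qquad\Phi_\pi(X,S)=\operatorname{sym}T.$$

One block gives $\Phi_1$, and $n$ blocks give $\Phi_2$. Note that $\Phi_\pi(cX,S)=\Phi_\pi(X,cS)=\sqrt c\,\Phi_\pi(X,S)$ for $c>0$.

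**Lemma 2.2.** *Let $W=\Phi_\pi(X,S)$.*

(a) *The eigenvalues of $T$ are real and positive, and lie in $[\lambda_1,\lambda_n]$.*

(b) *$X\bullet S\le2\|W\|^2$.*

(c) *If $W\succ0$, then $\det X\det S\ge\lambda_1^{2n}$. If $\pi$ has $n$ blocks, then $\det X\det S=\prod_iw_{ii}^2$.*

(d) *$W=I$ if and only if $XS=I$.*

*Proof.* Each diagonal block of $T$ is a product of two positive definite matrices, so its eigenvalues are real and positive. If $Tx=tx$ with $x$ a real unit vector, then $t=x^TWx$. This proves (a).

As in [12], $0\le\operatorname{tr}T^2=\|W\|^2-\|T-W\|^2$. Hence $X\bullet S=\|T\|^2=\|W\|^2+\|T-W\|^2\le2\|W\|^2$. Part (c) follows from $\det X\det S=(\det T)^2$.

If $W=I$, then $T-I$ is skew-symmetric with real spectrum, so $T=I$ and $S=X^{-1}$. Conversely, $S=X^{-1}$ gives $U^T=L^{-1}$. □

### 2.3. Normalized matrices

Let $E_\rho$ be the diagonal matrix with entries $1$ on $B$ and $\rho$ on $N$. Let $F_\rho$ have entries $\rho$ on $B$ and $1$ on $N$. Then $E_\rho F_\rho=\rho I$. For $\rho=\sqrt\mu>0$ we substitute

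$$X=E_\rho\widetilde XE_\rho,\qquad S=F_\rho\widetilde SF_\rho,\qquad \widetilde\Phi_j(\widetilde X,\widetilde S,\rho)=\rho^{-1}\Phi_j(X,S).\tag{9}$$

**Lemma 2.3.** *We have $\widetilde\Phi_2(\widetilde X,\widetilde S,\rho)=\Phi_2(\widetilde X,\widetilde S)$. The map $\widetilde\Phi_1$ extends analytically to a neighborhood of every point $(\widetilde X,\widetilde S,0)$ with $\widetilde X,\widetilde S\succ0$, and*

$$\widetilde\Phi_1(\widetilde X,\widetilde S,0)=\Phi_\pi(\widetilde X,\widetilde S),\qquad\pi=(B,N).$$

*Proof.* The first claim follows from $L_X=E_\rho L_{\widetilde X}$ and $U_S=F_\rho U_{\widetilde S}$. For the second we use a device of [8]. For $Y,Z\in S^n$ put

$$L=\begin{pmatrix}Y_B&\rho Y_V\\Y_V^T&Y_N\end{pmatrix},\qquad U=\begin{pmatrix}Z_B&Z_V\\\rho Z_V^T&Z_N\end{pmatrix}.$$

By Lemma 2.1 and the implicit function theorem, the equations $LL^T=\widetilde X$ and $UU^T=\widetilde S$ have local analytic solutions $Y(\widetilde X,\rho)$ and $Z(\widetilde S,\rho)$. At $\rho=0$ these give the block factors for $\pi=(B,N)$.

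For small $\rho>0$, the matrices $E_\rho L$ and $F_\rho U$ are symmetric. They are positive definite, because $Y_B$, $Y_N-\rho Y_V^TY_B^{-1}Y_V$, $Z_N$ and $Z_B-\rho Z_VZ_N^{-1}Z_V^T$ are. They therefore equal $X^{1/2}$ and $S^{1/2}$. Thus $S^{1/2}X^{1/2}=\rho\,U^TL$, and $\operatorname{sym}(U^TL)$ is the required extension. □

## 3. Analyticity of the paths at the boundary point

Define

$$\mathcal W_1=\{W\succ0:\ \kappa(W)\le3\},\qquad \mathcal W_2=\{W\in\mathcal D_2:\ q_W(G)>0\text{ for all }0\ne G\in L^n\}.$$

This section proves the following three theorems.

**Theorem 3.1.** *Assume (A1)–(A3), and let $j\in\{1,2\}$ and $W\in\mathcal W_j$. Then (3)–(5) has exactly one solution for each $\mu\in(0,\mu_0]$. This solution is an analytic function of $\sqrt\mu$ for $0\le\mu\le\mu_0$.*

*The set $\mathcal W_2$ contains every $W\succ0$ with $\kappa(W)<3$, and every positive diagonal matrix.*

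**Theorem 3.2.** *Assume (A1)–(A3), and let $j\in\{1,2\}$. Then (3)–(5) is solvable for all $W\in\mathcal D_j$ and $\mu\in(0,\mu_0]$.*

*Moreover, there is a relatively closed set $\mathcal E_j\subset\mathcal D_j$ of measure zero, depending on the data, with the following property. If $W\in\mathcal D_j\setminus\mathcal E_j$, then for sufficiently small $\mu>0$ the solutions of (3)–(5) form an odd number of disjoint curves, each analytic in $\sqrt\mu$ at $\mu=0$.*

**Theorem 3.3.** *Suppose that one of the following holds:*

(a) *$j=2$ and $W\in\mathcal D_2\setminus\mathcal W_2$;*

(b) *$j=1$, $n\ge3$, $W\succ0$ and $\lambda_n>2\lambda_1+\lambda_2$.*

*Then there are data satisfying (A1)–(A3) for which (3)–(5) has, for small $\mu>0$, a continuous curve of solutions that is not analytic in $\sqrt\mu$ at $\mu=0$.*

*For each $n\ge3$, case (a) includes a positive definite weight of any given condition number $\kappa\ge3$, and case (b) includes a weight of any given condition number $\kappa>3$.*

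### 3.1. Feasibility conditions

Assumptions (A1)–(A3) are in force in Sections 3.1 and 3.3.

**Lemma 3.1.** *There are polynomial maps $\widehat X(\rho)$, $\widehat S(\rho)$, $H_1(\rho),\dots,H_d(\rho)$ with values in $S^n$ such that the following hold for $\rho\in[0,\rho_0]$.*

(a) *$\widehat X(\rho)\succ0$ and $\widehat S(\rho)\succ0$.*

(b) *The $H_i(\rho)$ are linearly independent, and $H_i(\rho)\bullet H_k(\rho)=0$ whenever $i\le d-m<k$.*

(c) *For $\rho>0$, the matrices $X,S$ in (9) satisfy the linear equations in (3), (4), for some $y$, if and only if*

$$\widetilde X=\widehat X(\rho)+\sum_{i\le d-m}u_iH_i(\rho),\qquad\widetilde S=\widehat S(\rho)+\sum_{i>d-m}u_iH_i(\rho)\tag{10}$$

*for some $u\in R^d$.*

*Proof.* Let $\tau=\rho^2/\mu_0$. The triple $(1-\tau)(X^*,y^*,S^*)+\tau(X^0,y^0,S^0)$ satisfies (3), (4) at $\mu=\rho^2>0$. Its normalized matrices are

$$\widehat X=(1-\tau)X^*+F_\rho X^0F_\rho/\mu_0,\qquad\widehat S=(1-\tau)S^*+E_\rho S^0E_\rho/\mu_0.$$

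At $\rho=0$ they are block diagonal, with blocks $X_B^*,\,X_N^0/\mu_0$ and $S_B^0/\mu_0,\,S_N^*$ respectively. This proves (a).

Let $\mathcal N=\{H\in S^n:A^i\bullet H=0\text{ for all }i\}$. For $\rho>0$, the linear equations say that

$$\widetilde X-\widehat X\in F_\rho\mathcal NF_\rho,\qquad\widetilde S-\widehat S\in E_\rho\mathcal N^\perp E_\rho.$$

These two subspaces are orthogonal. The blocks of $F_\rho HF_\rho$ are $\rho^2H_B$, $\rho H_V$ and $H_N$.

Choose a basis of $\{H\in\mathcal N:H_V=0,\ H_N=0\}$. Extend it to a basis of $\{H\in\mathcal N:H_N=0\}$, and then to a basis of $\mathcal N$. For $H$ in these three groups, divide $F_\rho HF_\rho$ by $\rho^2$, $\rho$ and $1$ respectively. This gives a polynomial basis of $F_\rho\mathcal NF_\rho$. At $\rho=0$ the three groups are supported on the three different blocks, and each group is independent by construction.

Treat $\mathcal N^\perp$ in the same way, with $B$ and $N$ interchanged. Orthogonality at $\rho=0$ follows by continuity. □

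With $\widetilde X,\widetilde S$ given by (10), define

$$f(u,\rho)=\widetilde\Phi_j(\widetilde X,\widetilde S,\rho)$$

on the set $\Omega$ of all $(u,\rho)\in R^d\times[0,\rho_0]$ for which $\widetilde X\succ0$, $\widetilde S\succ0$ and this value lies in $\mathcal D_j$. By Lemma 2.3, $f$ is analytic, also at $\rho=0$. We write $f_\rho=f(\cdot,\rho)$; its domain is open in $R^d$.

For $\rho>0$, the solutions of (3)–(5) at $\mu=\rho^2$ correspond bijectively to the points of $f_\rho^{-1}(W)$. In this correspondence $(X,y,S)$ is polynomial in $(u,\rho)$, where we use (A1) for $y$.

**Lemma 3.2.** *If $\mathcal K\subset\mathcal D_j$ is compact, then $f^{-1}(\mathcal K)$ is compact.*

*Proof.* For $\rho>0$ we have $f(u,\rho)=\Phi_j(X,\rho^{-2}S)$. The pairs $(X,\rho^{-2}S)$ and $(\widetilde X,\widetilde S)$ have the same inner product and the same product of determinants. For $\rho=0$, Lemma 2.3 expresses $f$ directly as some $\Phi_\pi(\widetilde X,\widetilde S)$. So Lemma 2.2 gives constants $c_1,c_2>0$ with

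$$\widetilde X\bullet\widetilde S\le c_1,\qquad\det\widetilde X\det\widetilde S\ge c_2\qquad\text{on }f^{-1}(\mathcal K).$$

By Lemma 3.1(b),

$$\widetilde X\bullet\widehat S+\widehat X\bullet\widetilde S=\widetilde X\bullet\widetilde S+\widehat X\bullet\widehat S.$$

The matrices $\widehat X,\widehat S$ are uniformly positive definite on $[0,\rho_0]$. Hence $\widetilde X$, $\widetilde S$ and $u$ are bounded. The determinant bound shows that all limit points of $(\widetilde X,\widetilde S)$ are positive definite. Continuity of $\widetilde\Phi_j$ now shows that $f^{-1}(\mathcal K)$ is closed. □

### 3.2. Nonsingularity of Fréchet derivatives

**Proposition 3.1.** *Let $X,S\succ0$ and $W=\Phi_\pi(X,S)\succ0$. Suppose that $\kappa(W)<3$, or that $\kappa(W)=3$ and $\pi$ has at most two blocks. Then every nonzero $(\Delta X,\Delta S)$ with $D\Phi_\pi(X,S)[\Delta X,\Delta S]=0$ satisfies*

$$\Delta X\bullet\Delta S<0.$$

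*Proof.* After scaling $S$ and $\Delta S$, we may assume that $\lambda_1=1$ and $\lambda_n=\kappa\le3$. Let $\Delta L,\Delta U^T\in\mathcal L_\pi$ be the corresponding variations of the factors. Define the block lower triangular matrices

$$P=U^T\Delta L,\qquad Q=-\Delta U^TL,\qquad R=-\Delta U^T\Delta L=QT^{-1}P.$$

The hypothesis on $(\Delta X,\Delta S)$ means that $\operatorname{sym}P=\operatorname{sym}Q$. Consequently

$$K=\tfrac12(P-Q^T),\qquad J=\tfrac12(P-Q)$$

are skew-symmetric. The skew-symmetric parts of $P$ and $Q$ are $K+J$ and $K-J$.

*Step 1: an identity.* Expanding $\Delta X=\Delta L\,L^T+L\,\Delta L^T$ and $\Delta S=\Delta U\,U^T+U\,\Delta U^T$ gives

$$-\tfrac12\Delta X\bullet\Delta S=P\bullet Q+T\bullet R=P\bullet Q-\operatorname{tr}(TR)+2W\bullet R.$$

The trace of a product of block lower triangular matrices depends only on their diagonal blocks, which we mark by a subscript $k$. The blocks $L_k,U_k,\Delta L_k,\Delta U_k$ are symmetric, so transposition gives

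$$\operatorname{tr}(U_kL_k\Delta U_k\Delta L_k)=\operatorname{tr}(U_k\Delta L_k\Delta U_kL_k).$$

Hence $\operatorname{tr}(TR)=\operatorname{tr}(PQ)$. Also $P\bullet Q-\operatorname{tr}(PQ)=2(K+J)\bullet(K-J)$. Therefore

$$-\tfrac14\Delta X\bullet\Delta S=\big[\|K\|^2+(W-I)\bullet R\big]+\big[\operatorname{tr}R-\|J\|^2\big].\tag{11}$$

*Step 2: the first bracket.* For $x\in R^n$ put $z=T^{-1}Px$. Then $Q^Tx=Tz-2Kx$, and so

$$x^TRx=(Q^Tx)^Tz=z^TWz-2z^TKx\ge-(Kx)^TW^{-1}Kx.$$

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $W$, and put $k_{il}=v_i^TKv_l=-k_{li}$. Since all $\lambda_l\ge1$,

$$(W-I)\bullet R=\sum_l(\lambda_l-1)v_l^TRv_l\ge-\sum_{i,l}\frac{\lambda_l-1}{\lambda_i}k_{il}^2=-\sum_{i,l}h(\lambda_i,\lambda_l)k_{il}^2,$$

where

$$h(s,t)=\frac12\Big(\frac{s-1}t+\frac{t-1}s\Big).$$

On $[1,\kappa]^2$ the function $h$ is convex in each variable separately. Its maximum is thus attained at a corner, and equals $\theta=\max\{(\kappa-1)/2,\ (\kappa-1)/\kappa\}$. The first bracket in (11) is therefore at least $(1-\theta)\|K\|^2$. We have $\theta\le1$, with strict inequality if $\kappa<3$.

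*Step 3: the second bracket.* Since $\|J\|^2=-\operatorname{tr}J^2$,

$$\operatorname{tr}R-\|J\|^2\ge\operatorname{tr}R-\tfrac43\|J\|^2=\sum_k\Big(\operatorname{tr}R_k+\tfrac13\operatorname{tr}\big((P_k-Q_k)^2\big)\Big).\tag{12}$$

Fix $k$. Choose a nonsingular $\Gamma$ such that $L_k=\Gamma\Gamma^T$ and $\Gamma^TU_k\Gamma=\Lambda=\operatorname{diag}(t_i)$. Define symmetric matrices

$$\alpha=\Gamma^{-1}\Delta L_k\Gamma^{-T},\qquad\beta=-\Gamma^T\Delta U_k\Gamma.$$

The similarity $\Gamma^T(\cdot)\Gamma^{-T}$ takes $T_k,P_k,Q_k,R_k$ to $\Lambda,\ \Lambda\alpha,\ \beta,\ \beta\alpha$. By Lemma 2.2(a), $t_i\in[1,3]$. The $k$th term of (12) equals

$$\frac13\sum_{i,l}\Big(t_it_l\alpha_{il}^2+(3-t_i-t_l)\alpha_{il}\beta_{il}+\beta_{il}^2\Big).$$

Each of these binary forms is positive definite, because

$$(\sqrt{t_i}-\sqrt{t_l})^2<3<(\sqrt{t_i}+\sqrt{t_l})^2.$$

Thus the second bracket is nonnegative, and it vanishes only if all $\Delta L_k$ and $\Delta U_k$ vanish.

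*Step 4: strictness.* Suppose that $\Delta X\bullet\Delta S\ge0$. Then both brackets in (11) vanish. By Step 3, $\Delta L$ and $\Delta U^T$ are strictly block lower triangular, and so are $P$ and $Q$.

If $\kappa<3$, Step 2 gives $K=0$. If $\pi$ has at most two blocks, then $R=-\Delta U^T\Delta L=0$; the first bracket is then $\|K\|^2$, and again $K=0$. In both cases $P=Q^T$, which forces $P=Q=0$. Hence $\Delta X=\Delta S=0$. □

For the Cholesky map the inner product can be computed exactly.

**Proposition 3.2.** *Let $\Phi_2(X,S)=W$ and $L=L_X$. The kernel of $D\Phi_2(X,S)$ consists of the pairs*

$$\Delta X=L(G+G^T)L^T,\qquad\Delta S=-L^{-T}(G^TM_W+M_WG)L^{-1},\qquad G\in L^n,$$

*and for such a pair $\Delta X\bullet\Delta S=-2q_W(G)$.*

*The set $\mathcal W_2$ is connected. It contains all $W\succ0$ with $\kappa(W)<3$ and all positive diagonal matrices.*

*Proof.* Write $\Delta L=LG$. The variation of $T$ is lower triangular, so its symmetric part vanishes only if it is zero. The kernel is therefore given by $\Delta U^T=-T_WGL^{-1}$. This yields the stated formulas.

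Proposition 3.1, applied at $(X,S)=(I,M_W)$, shows that $W\succ0$ and $\kappa(W)<3$ imply $W\in\mathcal W_2$. For diagonal $W$ we have $q_W(G)=\|WG\|^2+\sum_iw_{ii}^2g_{ii}^2$, which is positive definite.

By Lemma 2.1, $W\mapsto M_W$ is a homeomorphism of $\mathcal D_2$ onto $S^n_{++}$. It maps $\mathcal W_2$ onto a convex set, since (7) is linear in $M_W$. □

### 3.3. Analyticity of the weighted paths in $\sqrt\mu$

We use the following standard facts. Let a smooth proper map take an open subset of $R^d$ into a connected open subset of $R^d$.

- Its critical values form a relatively closed set of measure zero (Sard's theorem).
- On the set of regular values, the number of preimages is finite and locally constant.
- The parity of this number is the same for all regular values.

The last fact is the invariance of the Brouwer degree [5, Chapter 1] along a path joining two regular values. Values that are not attained count as regular. By Lemma 3.2, these facts apply to each $f_\rho$.

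**Lemma 3.3.** *Every $W\in\mathcal W_j$ is a regular value of $f_\rho$ for all $\rho\in[0,\rho_0]$. For $\rho>0$, the set $f_\rho^{-1}(I)$ is a single point.*

*Proof.* Let $f_\rho(u)=W$. By Lemma 3.1(b), a nonzero vector in the kernel of $Df_\rho(u)$ gives a nonzero pair $(\Delta\widetilde X,\Delta\widetilde S)$ with $\Delta\widetilde X\bullet\Delta\widetilde S=0$. We show that this is impossible.

For $j=2$, it contradicts Proposition 3.2. For $j=1$ and $\rho=0$, it contradicts Proposition 3.1 with $\pi=(B,N)$. For $j=1$ and $\rho>0$, apply Proposition 3.1 with one block at $(X,\rho^{-2}S)$, to the orthogonal pair $(E_\rho\Delta\widetilde XE_\rho,\ \rho^{-2}F_\rho\Delta\widetilde SF_\rho)$.

By Lemma 2.2(d), equation (5) with $W=I$ reads $XS=\mu I$. For fixed $\mu\in(0,\mu_0]$, the system (3), (4) is strictly feasible by Lemma 3.1(a). A strictly feasible primal-dual pair satisfying (A1) has exactly one feasible point with $XS=\mu I$ [4, Theorem 3.1]. □

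*Proof of Theorem 3.2.* Let $\rho>0$. Since $I\in\mathcal W_j$, Lemma 3.3 shows that every regular value of $f_\rho$ has an odd number of preimages. In particular $f_\rho$ is onto $\mathcal D_j$, which proves solvability.

Let $\mathcal E_j$ be the set of critical values of $f_0$. Take $W\in\mathcal D_j\setminus\mathcal E_j$, and write $f_0^{-1}(W)=\{u^1,\dots,u^r\}$. The analytic implicit function theorem gives disjoint neighborhoods of these points and functions $u^i(\rho)$ analytic near $\rho=0$. For small $\rho\ge0$, the point $u^i(\rho)$ is the only solution of $f_\rho(u)=W$ in the $i$th neighborhood, and $Df_\rho(u^i(\rho))$ is nonsingular.

For small $\rho$ there are no solutions outside these neighborhoods. Otherwise, by Lemma 3.2, they would accumulate at a further point of $f_0^{-1}(W)$. Hence, for small $\rho>0$, $W$ is a regular value of $f_\rho$ with exactly $r$ preimages, and $r$ is odd. The corresponding triples $(X,y,S)$ are polynomial in $(u^i(\rho),\rho)$, so they are analytic at $\rho=0$. □

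*Proof of Theorem 3.1.* The set $\mathcal W_1$ is convex, since $\lambda_n-3\lambda_1$ is a convex function of $W$. The set $\mathcal W_2$ is connected by Proposition 3.2.

Fix $\rho\in(0,\rho_0]$. By Lemma 3.3, the number of preimages under $f_\rho$ is locally constant on $\mathcal W_j$ and equals $1$ at $I$. It therefore equals $1$ on all of $\mathcal W_j$. The implicit function theorem gives analyticity for $\rho>0$.

Lemma 3.3 also shows that $W\notin\mathcal E_j$, so Theorem 3.2 gives analyticity at $\rho=0$. The statement about $\mathcal W_2$ is part of Proposition 3.2. □

### 3.4. Sharpness

Fix $W\in\mathcal D_j$. For each $X\succ0$ there is a unique $\Sigma(X)\succ0$ with $\Phi_j(X,\Sigma(X))=W$, and $\Sigma$ is analytic. For $j=2$ this follows from (8). For $j=1$ we have $\Sigma(X)=Z^2$, where $Z$ is the unique solution of the Lyapunov equation $X^{1/2}Z+ZX^{1/2}=2W$; this solution is positive definite.

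**Lemma 3.4.** *Let $X_0\succ0$, $0\ne H\in S^n$ and $g(s)=H\bullet\Sigma(X_0+sH)$. Suppose that $g'(0)=g''(0)=0$. Then there are data satisfying (A1)–(A3), an integer $k\ge3$, and a continuous curve of solutions of (3)–(5) with*

$$X(\mu)=\mu X_0+\mu^{1+1/k}\big(H+o(1)\big)\qquad(\mu\to0).$$

*This curve is not analytic in $\sqrt\mu$ at $\mu=0$.*

*Proof.* We first show that $g$ is not constant. The interval on which $X_0+sH\succ0$ has a finite endpoint. By Lemma 2.2(b),

$$X_0\bullet\Sigma(X_0+sH)\le2\|W\|^2-sg(s).$$

If $g$ were constant, $\Sigma(X_0+sH)$ would stay bounded near that endpoint. Since $\det(X_0+sH)\to0$ there, this contradicts Lemma 2.2(c). Hence $g(s)-g(0)=cs^k(1+O(s))$ with $c\ne0$ and $k\ge3$.

Let $A^1,\dots,A^{d-1}$ be a basis of $H^\perp$ in $S^n$, and set

$$b=0,\qquad\Delta b_i=A^i\bullet X_0,\qquad C=\Sigma(X_0),\qquad\Delta C=cH/\|H\|^2.$$

Then (A1) holds. The triple $(0,0,C)$ verifies (A3). The triple $(\mu_0X_0,\,0,\,C+\mu_0\Delta C)$ verifies (A2) for small $\mu_0$.

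Conditions (3) and (5) say that $X=\mu(X_0+sH)\succ0$ and $S=\Sigma(X_0+sH)$ for some $s$. Condition (4) then becomes

$$g(s)-g(0)=c\mu.$$

This equation has a continuous solution $s(\mu)=\mu^{1/k}(1+o(1))$. Thus $X(\rho^2)-\rho^2X_0$ has exact order $\rho^{2+2/k}$, and $2+2/k$ is not an integer. □

*Proof of Theorem 3.3.* In each case it suffices to find $X_0$ and $H$ as in Lemma 3.4.

**(a)** Take $X_0=I$ and write $M=M_W$. For $H\in S^n$, let $G(H)\in L^n$ be defined by $G(H)+G(H)^T=H$. Put

$$q(H)=q_W(G(H)),\qquad\omega(H)=G(H)H+HG(H)^T.$$

Then $M\bullet\omega(H)=2q(H)$. We write $q(\cdot,\cdot)$ for the symmetric bilinear form of $q$.

Let $I+sH=L_sL_s^T$ be the Cholesky factorization, and let $H_s=L_s^{-1}HL_s^{-T}$. Differentiation gives $L_s^{-1}\dot L_s=G(H_s)$, and hence $\dot H_s=-\omega(H_s)$. By (8), $g(s)=M\bullet H_s$. Therefore

$$g'(s)=-2q(H_s),\qquad g''(0)=4q(H,\omega(H)).$$

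We thus need $H\ne0$ with

$$q(H)=0,\qquad q(H,\omega(H))=0.\tag{13}$$

If $q$ is degenerate, any nonzero $H$ in its kernel satisfies (13). Suppose that $q$ is nondegenerate. Since $W\notin\mathcal W_2$, it has $r\ge1$ negative eigenvalues. It has at least $n\ge2$ positive ones, because $q(H)=\frac12\sum_im_{ii}h_{ii}^2$ for diagonal $H$.

If $r\ge2$, the set $\{H\ne0:q(H)=0\}$ is connected and symmetric about the origin. The odd continuous function $q(H,\omega(H))$ has a zero on it.

Let $r=1$. Choose linear coordinates $H=(h_0,h)\in R\times R^{d-1}$ in which $q(H)=|h|^2-h_0^2$. Write $\omega=(\omega_0,\omega_*)$ accordingly. On the closed unit ball of $R^{d-1}$ consider the vector field

$$v(h)=\omega_*(1,h)-\omega_0(1,h)\,h.$$

For $|h|=1$ and $H=(1,h)$, we have $q(H)=0$ and $h^Tv(h)=q(H,\omega(H))$.

Suppose that (13) has no nonzero solution. The unit sphere is connected, so $h^Tv(h)$ has constant nonzero sign on it. By Brouwer's theorem, $v$ vanishes somewhere in the ball. This gives $H\ne0$ and $\gamma\in R$ with $q(H)\le0$ and $\omega(H)=\gamma H$. With $K=G(H)-G(H)^T$ we have $\omega(H)=H^2+\frac12(KH-HK)$, so

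$$(H^2-\gamma H)+\tfrac12(KH-HK)=0.$$

The first summand commutes with $H$, and is therefore orthogonal to the second. Hence both vanish, and $\omega(H)=H^2$. Then $2q(H)=M\bullet H^2>0$, a contradiction. So (13) has a nonzero solution in all cases.

**(b)** After an orthogonal change of coordinates, $W$ is the direct sum of a diagonal matrix and

$$W'=\begin{pmatrix}p&0&w\\0&\lambda_1&0\\w&0&p\end{pmatrix},\qquad p=\frac{\lambda_n+\lambda_2}2,\qquad w=\frac{\lambda_n-\lambda_2}2.\tag{14}$$

The hypothesis means that $w>\lambda_1$. The map $\Sigma$ respects this direct sum. Taking $X_0=I$ and $H=0$ on the diagonal summand, we may assume that $n=3$ and $W=W'$.

Let $Y=\operatorname{diag}(1,\varepsilon,\varepsilon^2)$ and $X_0=Y^2$. Let $\dot Y$ be the symmetric matrix whose only nonzero entries on or above the diagonal are $\dot y_{12}=\varepsilon\xi$ and $\dot y_{23}=\varepsilon^2\eta$. Put $H=Y\dot Y+\dot YY$, so that

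$$h_{12}=\varepsilon(1+\varepsilon)\xi,\qquad h_{23}=\varepsilon^3(1+\varepsilon)\eta.$$

Conjugation by $\operatorname{diag}(1,-1,1)$ fixes $W$ and $X_0$ and changes the sign of $H$. Hence $g$ is odd and $g''(0)=0$.

The solution of $YZ+ZY=2W$ has $z_{12}=z_{23}=0$ and

$$z_{11}=p,\qquad z_{22}=\frac{\lambda_1}\varepsilon,\qquad z_{33}=\frac p{\varepsilon^2},\qquad z_{13}=\frac{2w}{1+\varepsilon^2}.$$

Its derivative along $X_0+sH$ satisfies $Y\dot Z+\dot ZY=-(Z\dot Y+\dot YZ)$. So $\dot Z$ has the same zero pattern as $\dot Y$, and as $\varepsilon\to0$,

$$\dot z_{12}=-\lambda_1\xi+O(\varepsilon),\qquad\dot z_{23}=-\varepsilon^{-1}\big(p\eta+O(\varepsilon)\big).$$

For $\dot S=Z\dot Z+\dot ZZ$ we obtain

$$\dot s_{12}=(z_{11}+z_{22})\dot z_{12}+z_{13}\dot z_{23}=-\varepsilon^{-1}\big(\lambda_1^2\xi+2wp\eta+O(\varepsilon)\big),$$

$$\dot s_{23}=(z_{22}+z_{33})\dot z_{23}+z_{13}\dot z_{12}=-\varepsilon^{-3}\big(p^2\eta+O(\varepsilon)\big).$$

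Thus $g'(0)=H\bullet\dot S$ is a quadratic form in $(\xi,\eta)$ that converges, as $\varepsilon\to0$, to

$$-2\big(\lambda_1^2\xi^2+2wp\,\xi\eta+p^2\eta^2\big).$$

The limit is indefinite because $w>\lambda_1$. For small $\varepsilon$, some $(\xi,\eta)\ne0$ therefore gives $g'(0)=0$.

**The last assertion.** Take $W=W'\oplus I_{n-3}$, with $\lambda_1=\lambda_2=1$ and $\lambda_n=\kappa$ in (14). Case (b) applies if $\kappa>3$. For $G=\xi e_2e_1^T+\eta e_3e_2^T$, formula (7) gives

$$q_W(G)=\xi^2+2wp\,\xi\eta+p^2\eta^2,\qquad w=(\kappa-1)/2.$$

This form is not positive definite if $\kappa\ge3$, so case (a) applies. □

**Example 3.1.** Let $j=2$, $X_0=I$ and

$$W=\begin{pmatrix}2&0&1\\0&1&0\\1&0&2\end{pmatrix},\qquad H=\begin{pmatrix}0&2&0\\2&0&-1\\0&-1&0\end{pmatrix}.$$

The eigenvalues of $W$ are $1,1,3$. Put $\delta_1=\sqrt{1-4s^2}$ and $\delta_2=\sqrt{1-5s^2}$. The Cholesky factorization of $I+sH$ gives

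$$g(s)=-8s\,\frac{4s^2+(\delta_1-\delta_2)^2}{\delta_1^2\delta_2^2}=-32s^3+O(s^5),\qquad|s|<1/\sqrt5.$$

This function decreases strictly from $+\infty$ to $-\infty$. For the data of Lemma 3.4, the system (3)–(5) therefore has exactly one solution for every $\mu>0$, and

$$X(\mu)=\mu I+\mu^{4/3}\big(H+o(1)\big).$$

So at condition number $3$, analyticity in $\sqrt\mu$ can fail even though the path is unique.

## 4. Conclusion

Under (A1)–(A3), the Frobenius neighborhood (6) can be replaced by $\kappa(W)\le3$ for $\Phi_1$ and by $\kappa(W)<3$ for $\Phi_2$. For $n\ge3$ these are the best possible conditions in terms of $\kappa(W)$. The two differ at the endpoint because the normalized square roots degenerate only to factors with two blocks, whereas equality in Proposition 3.1 requires at least three.

For $\Phi_2$, Theorems 3.1 and 3.3 characterize completely the weights that work for all programs. For $\Phi_1$ they do so when $n\ge3$ and the least eigenvalue of $W$ is multiple. We have not decided which weights with $3\lambda_1<\lambda_n\le2\lambda_1+\lambda_2$, or with $n=2$ and $\kappa(W)>3$, work for all programs in the case of $\Phi_1$. For these weights we have only Theorem 3.2.
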